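# One Row per Degree of Freedom: What Adaptive Preference Fitting Determines Exactly About the Nash Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-cyclic preference models describe $K$ responses with $O(K)$ numbers, and self-play is then expected to find the Nash policy of the full preference game. We determine how much of that policy such models can identify exactly. We allow any finite sequence of training rounds, each minimizing the population risk of an adaptively chosen loss on single comparisons. We assume only measurability and the existence of minimizers.

For the KL-regularized game, the following holds at almost every preference table. If the tables consistent with the training record span $k$ dimensions and move the Nash policy in $r$ directions, then $k\le r(r+1)/2$. Equality is attainable for every $r$. In particular, almost everywhere, finding the Nash policy exactly entails learning every pairwise preference. For convex or o-minimally definable losses, fixing $q$ degrees of freedom of the policy takes $(K-1)+\dots+(K-q)$ outputs in total. For the unregularized game, on tables with a nondegenerate equilibrium of support size $s$, definable losses need exactly $(s^2-1)/4$ outputs.

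The proofs rest on a spectral constraint on the faces of an arbitrary convex function. The results concern exact identification and do not bound the size of the error.

## 1 Introduction

Pooled human preferences can be cyclic, which the Bradley–Terry (BT) model cannot express (Bradley & Terry, 1952). Game-theoretic alignment therefore targets the Nash policy of the preference game (Munos et al., 2024; Wu et al., 2025). A full preference table has $\binom K2$ entries. The General Preference Model (GPM) of Zhang et al. (2025) and the Hybrid Reward-Cyclic (HRC) model of Huang et al. (2026) compress it to a few numbers per response. Huang et al. pair HRC with a self-play method, DSPPO, whose convergence theorem assumes that the modeled scores approach the true ones.

A compressed model cannot match every table, but it might not have to. The Nash policy has only $K-1$ degrees of freedom, and it solves $K-1$ equations that are linear in the table. A well-chosen loss might keep just the information those equations need. Failing that, a few rounds of refitting on adaptively chosen comparisons might suffice.

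We show that neither route works, and we compute the cost. Our contributions are:

- **A sharp trade-off.** For any finite adaptive scheme and almost every table, leaving $r$ directions of the regularized Nash policy undetermined leaves at most $r(r+1)/2$ directions of the table undetermined (Theorem 4.4). No smoothness, convexity or stability of the losses is required.
- **Exact output counts.** For convex or definable losses, the $q$-th degree of freedom costs $K-q$ further outputs, one row of the remaining table. Adaptivity saves nothing. A single fit of HRC with $d$ cyclic planes fixes at most $2d+1$ degrees of freedom (Theorem 4.7).
- **The unregularized game.** At nondegenerate equilibria, about half of the comparisons within the support can be discarded, and no more. A GPM with orthonormal embeddings attains the bound (Theorem 4.8).
- **A theorem about convex functions.** Their faces obey a real-spectrum condition almost everywhere, even when the Hessian carries no information (Theorem 5.1).

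## 2 Related Work

### 2.1 Preference Modeling and Nash Alignment

Fitting BT to pooled data recovers a Borda-type score (Siththaranjan et al., 2024), and richer representations need not reduce its excess loss (Dong et al., 2026). Huang et al. (2026) study which dominance patterns GPM and HRC can represent. Our question is what a trained model determines, whatever its architecture and loss.

Hadiji et al. (2023) show that exact equilibria need a number of matrix–vector queries linear in $K$. Such a query is one least-squares round in our model, which also admits arbitrary nonconvex losses. Approximation is much cheaper. With a uniform reference policy, $\widetilde O((1+1/\tau)\log(1/\varepsilon))$ queries reach accuracy $\varepsilon$ at regularization $\tau$ (Cen et al., 2021).

### 2.2 What Loss Minimization Can Recover

The link between losses and convex functions goes back to Savage (1971). Frongillo and Kash (2021) study how many outputs a loss needs to determine a statistic. Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021) bound this number for convex losses using flats in level sets, an argument we reuse in Appendix B.4. Jia (2026) treats central moments under definable losses.

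Under differentiability assumptions, a vector of estimating equations must satisfy an integrability condition to come from a loss (Osband, 1985; Fissler & Ziegel, 2016; Dimitriadis et al., 2020). Theorem 5.1 is a nonsmooth relative of that condition, in a form that composes across rounds. It builds on the work of Caravenna and Daneri (2010) on faces of convex functions.

## 3 Preliminaries

### 3.1 Preference Models

Fix a prompt with $K\ge3$ responses. A **table** is a matrix $P$ with entries in $(0,1)$ and $P_{ij}+P_{ji}=1$. We identify it with the skew-symmetric matrix $A=P-\frac12\mathbf 1\mathbf 1^\top$. Tables form an open cube of dimension $N=\binom K2$, and "almost every" refers to Lebesgue measure. Such statements apply within any open set of tables, including small neighborhoods of a BT table.

HRC with $d$ planes uses the scores

$$s_{ij}=b_i-b_j+v_i^\top Wv_j,\qquad v_i\in\mathbb R^{2d},\quad W^\top=-W,$$

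where any gating is absorbed into $W$. BT is the case $d=0$, and GPM is the case $b=0$.

### 3.2 Nash Policies

Fix a reference policy $\pi_{\rm ref}$ of full support. For $\tau>0$, the KL-regularized preference game has a unique Nash policy $\pi_\tau(P)$ (Munos et al., 2024). It is characterized by

$$A\pi-\tau\log(\pi/\pi_{\rm ref})\in\mathbb R\mathbf 1. \tag{1}$$

For $\tau=0$, the game studied by Huang et al., a policy $\pi$ is Nash when $A\pi\le0$.

## 4 Adaptive Preference Fitting

### 4.1 Schemes and Their Transcripts

**Definition 4.1 (Scheme).** A *round* consists of a set $Z$ of models and real losses $\ell(z;i,j)$, charged when $i$ beats $j$. It returns the set of all minimizers of

$$\mathcal R(z,P)=\sum_{i\ne j}P_{ij}\,\ell(z;i,j).$$

A *scheme* runs $T<\infty$ rounds, each chosen as a function of the earlier results. Its *transcript* is the list of results. Its *output* is any function of the transcript.

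Sampling probabilities and regularizers are absorbed into $\ell$. The definition thus covers cross-entropy training, direct policy losses, win-rate regression and on-policy refitting. Running DSPPO on a fitted model, with any schedule, is one way to compute an output.

**Assumption 4.2.** Every round has a minimizer at every table. Let $G_t^P(P')=-\min_z\mathcal R(z,P')$, for the $t$-th round used when the true table is $P$. The map $(P,P')\mapsto G_t^P(P')$ is Borel.

All schemes below satisfy this assumption.

**Definition 4.3 (Residual dimensions).** Let $S(P)$ be the set of tables with the same transcript as $P$, and let $L(P)$ be the linear span of $S(P)-P$. Put

$$k(P)=\dim L(P),\qquad r(P)=\dim D\pi_\tau(P)[L(P)].$$

We will see that, for almost every $P$, the set $S(P)$ contains a neighborhood of $P$ in $P+L(P)$. The Nash policies of tables indistinguishable from $P$ then contain a manifold of dimension $r(P)$. We say that the scheme *fixes* $q=K-1-r$ degrees of freedom.

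**Theorem 4.4.** *Let $\tau>0$. For every scheme and almost every table,*

$$k\le\frac{r(r+1)}2 .$$

*For each $r\in\{0,\dots,K-1\}$, one round of least squares attains equality at every table.*

**Corollary 4.5.** *Let $\tau>0$. Suppose a scheme outputs $\pi_\tau(P)$ for all $P$ in a measurable set $E$. Then, for almost every $P\in E$, no other table has the same transcript.*

Both are proved in Appendix B.3.

### 4.2 The Cost in Model Outputs

Counting outputs needs some restriction, since one real number can encode a whole table.

**Definition 4.6 (Outputs).** A round has *at most $D$ outputs* in either of two cases.

- **Convex:** $Z\subseteq\mathbb R^D$ is open and convex, and each $\ell(\cdot;i,j)$ is convex.
- **Definable:** $Z$ and $\ell$ are definable in an o-minimal expansion of the real field, and the set of vectors $(\ell(z;i,j)-\ell(z;j,i))_{i<j}$, $z\in Z$, has dimension at most $D$.

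The second case covers networks and losses built from arithmetic, $\exp$, $\log$ and $\max$ (Wilkie, 1996). It counts the numbers that interact with the label, regardless of how many weights produce them.

**Theorem 4.7.** *Let $\tau>0$, and suppose the rounds have at most $D$ outputs in total along every transcript. At almost every table, the number $q$ of fixed degrees of freedom satisfies*

$$(K-1)+(K-2)+\dots+(K-q)\le D .$$

*For every $q$, one convex round attains equality. Suppose further that each round fits a definable HRC model with $d$ planes, where $2d\le K-1$, using a definable loss of the scores and a definable penalty. Then:*

1. *After one round, $q\le 2d+1$ almost everywhere.*
2. *Exact recovery of $\pi_\tau$ on a set of positive measure requires $T(2d+1)\ge K/2$.*
3. *For BT models, $\lceil K/2\rceil$ rounds are necessary and sufficient for exact recovery.*

The proof is in Appendix B.4. For example, one fit of the $2{+}1$ model misses the regularized Nash policy at almost every table once $K\ge5$. The $4{+}1$ model does so once $K\ge7$.

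### 4.3 The Unregularized Game

Let $I$ be a set of $s=2m+1\ge3$ responses. Let $\mathcal O_I$ consist of the tables for which:

- the kernel of $A_{II}$ is spanned by a strictly positive probability vector $\pi$; and
- after extending $\pi$ by zero, $(A\pi)_i<0$ for all $i\notin I$.

This set is open and nonempty, and $\pi$ is the unique Nash policy there. Indeed, if $\pi'$ is Nash, then $0\ge\pi^\top A\pi'=-\pi'^\top A\pi\ge0$. This forces $\pi'$ to be supported on $I$ with $A_{II}\pi'=0$.

**Theorem 4.8.** *Let $\tau=0$.*

1. *If a scheme outputs the Nash policy on a measurable set $E\subseteq\mathcal O_I$, then $N-k\ge(s^2-1)/4$ almost everywhere on $E$. If $E$ has positive measure and the scheme has at most $D$ outputs in total, then $D\ge(s^2-1)/4$.*
2. *One definable round with $(s^2-1)/4$ outputs determines the Nash policy throughout $\mathcal O_I$.*

The proof is in Appendix B.5. For fully mixed equilibria, $T$ rounds of HRC as in Theorem 4.7 therefore need $T(2d+1)\ge(K+1)/4$.

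## 5 A Spectral Constraint on Convex Functions

Each $G_t^P$ is convex, and a round cannot distinguish tables inside one of its faces. We therefore need to know which faces a convex function can have.

Let $G$ be a convex function on an open convex subset $\mathcal D$ of an affine space with direction space $\mathbf E$. Write $L_G(A)$ for the subspace of directions $B$ such that $G$ is affine on $[A-\epsilon B,A+\epsilon B]$ for some $\epsilon>0$. The relatively open faces of $G$ partition $\mathcal D$, and the face through $A$ has direction space $L_G(A)$.

Let $\Phi(x,A)\in\mathbb R^n$ be real analytic in $x$, which ranges over an open subset of $\mathbb R^n$, and affine in $A$. On an open set $\mathcal O\subseteq\mathcal D$, let $x(A)$ be a continuous solution of $\Phi(x(A),A)=0$ for which $\Lambda(A)=\partial_x\Phi(x(A),A)$ is invertible. Define two linear functions of $B\in\mathbf E$:

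$$g_A(B)=\Phi(x(A),A+B),\qquad R_A(B)=\partial_x\Phi(x(A),A+B)\,\Lambda(A)^{-1}-\mathrm{Id}.$$

The implicit function theorem shows that $x$ is analytic, with $Dx(A)=-\Lambda(A)^{-1}g_A$.

**Theorem 5.1.** *For almost every $A\in\mathcal O$ and every $B\in L_G(A)\cap\ker g_A$, the matrix $R_A(B)$ preserves both $g_A(\mathbf E)$ and $g_A(L_G(A))$. It has only real eigenvalues on the quotient $g_A(\mathbf E)/g_A(L_G(A))$.*

The proof is in Appendix B.1. Differentiating twice would not suffice, because a strictly convex function can have zero Hessian almost everywhere. We instead smooth $G$, rescale around a typical point, and rule out a rotation in the limit.

## 6 Conclusion

Finitely many rounds of loss minimization fix the regularized Nash policy no more cheaply than reading the table one row at a time. Without regularization, about half of the table on the support suffices at nondegenerate equilibria.

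These are statements about exact recovery at the population level, and they do not conflict with fast approximate convergence. They also exclude losses that multiply two independent comparisons, which can estimate a squared residual of (1) (compare Casalaina-Martin et al., 2017). We have not determined the best approximation error for a given number of outputs, or the cost for $\tau=0$ over all tables simultaneously.

## Appendix A. Illustration of the Obstruction

This section gives intuition only. For $K=3$, write $A\pi=a\times\pi$ with $a\in\mathbb R^3$.

**Without regularization,** the tables with a given fully mixed equilibrium lie on a line through the origin. The convex function $\|a\|$ is affine along each ray, so two outputs suffice.

**With regularization,** the tables with a given equilibrium still lie on a line. Neighboring lines now wind around each other, like the rulings of a one-sheeted hyperboloid. The width of such a tube is a strictly convex function of height, whereas the width of a convex set is concave. The nonreal eigenvalues of $R_A(B)$ measure this winding.

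## Appendix B. Proofs of the Theorems

We use two published results.

**(F1)** (Caravenna & Daneri, 2010.) Partition the differentiability points of a finite convex function on $\mathbb R^p$ by the value of its gradient. Lebesgue measure disintegrates into conditional measures equivalent to Hausdorff measure on these classes, each in its own dimension.

Consequently, a measurable set that is null in every relatively open face is null. Here "null in a point" means empty. Also, almost every point lies in the relative interior of the set where the function agrees with its tangent plane at that point. Both consequences hold on open convex domains, by restricting to balls and extending.

**(F2)** (Besicovitch; Mattila, 1995, Theorem 2.19.) Let $\nu,\nu'$ be finite Borel measures on $\mathbb R^n$. The set of $y$ such that $\nu'(\mathsf B)>t\,\nu(\mathsf B)$ for some closed ball $\mathsf B$ centered at $y$ has $\nu$-measure at most $c_n\nu'(\mathbb R^n)/t$.

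### B.1 Proof of Theorem 5.1

**Step 1: Typical points.** Let $p=\dim\mathbf E\ge1$; the case $p=0$ is trivial. The claim is local. We work in an open ball $\Omega$ with $\overline\Omega\subset\mathcal O$, small enough that for some $\kappa\ge1$,

$$\kappa^{-1}|x(A)-x(A')|\le|\Phi(x(A'),A)|\le\kappa|x(A)-x(A')|\qquad(A,A'\in\overline\Omega). \tag{2}$$

For a slope $\theta$, let $F_\theta=\arg\max_{\overline\Omega}(\langle\theta,\cdot\rangle-G)$. At differentiability points write $F(A)=F_{\nabla G(A)}$.

The *label* of $\theta$ has three parts: the compact set $F_\theta$, its dimension, and the maximum over $A\in F_\theta$ of the rank of $g_A$ on the direction space of $F_\theta$. Use the Hausdorff metric on the first part and the discrete metric on the others. The label is a Borel function of $\theta$, since $F_\theta$ is upper semicontinuous and dimension and rank are lower semicontinuous.

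By (F1) and analyticity, almost every $A_*\in\Omega$ has these properties:

- $G$ is differentiable at $A_*$, and $A_*$ lies in the relative interior of $F_*=F(A_*)$. Thus $F_*$ has direction space $L=L_G(A_*)$.
- The rank of $g_{A_*}$ on $L$ is maximal among points of $F_*$, and its rank on $\mathbf E$ is maximal among points of $\Omega$.

For such a point put

$$x_*=x(A_*),\quad g(A)=\Phi(x_*,A),\quad Y_0=g_{A_*}(\mathbf E),\quad Y_1=g_{A_*}(L).$$

The map $g$ is affine and vanishes at $A_*$.

**Step 2: Invariance.** Let $B\in L\cap\ker g_{A_*}$ and $R=R_{A_*}(B)$. By (2), $x(A_*+tB)=x_*$ for small $t$.

By the constant rank theorem, $x$ maps a neighborhood of $A_*$ in $A_*+L$ onto a submanifold. Computed at $A_*+tB$, its tangent space at $x_*$ is

$$\Lambda(A_*)^{-1}(\mathrm{Id}+tR)^{-1}Y_1 .$$

This space cannot depend on $t$, so $RY_1\subseteq Y_1$. The same argument with $\mathbf E$ in place of $L$ gives $RY_0\subseteq Y_0$.

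**Step 3: Smoothing.** We use a logarithmic Laplace transform, as in the entropic barrier of Bubeck and Eldan (2015).

**Lemma B.1.** *For almost every $A_*$ there are convex functions $U_j:\Omega\to[0,\infty)$ and sets $E_j\subseteq\Omega$ of differentiability points with the following properties.*

*(a) $U_j(A_*)\to0$.*

*(b) If $A\in\Omega$ and $G$ is affine on $[A-2B,A+2B]\subseteq\overline\Omega$, then*
$$U_j(A+B)+U_j(A-B)\le2U_j(A)+2p/j^2 .$$

*(c) The label of $\nabla G(A)$ converges to that of $\nabla G(A_*)$, uniformly over $A\in E_j$.*

*(d) Suppose that, along a subsequence, $\rho_j>0$, $U_j(A_j)=O(1)$ and $|g(A_j)|=O(\rho_j)$. Then for large $j$ there are $A_j'\in E_j$ with*
$$|A_j'-A_j|\to0,\qquad |g(A_j')-g(A_j)|=o(\rho_j),\qquad U_j(A_j')\le U_j(A_j)+o(1).$$

*Proof.* Define

$$G^*(\theta)=\max_{\overline\Omega}(\langle\theta,\cdot\rangle-G),\qquad \Delta(A,\theta)=G(A)+G^*(\theta)-\langle\theta,A\rangle\ge0 .$$

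For $A\in\Omega$, the function $\Delta(A,\cdot)$ is convex, grows at least linearly, and vanishes exactly on $\partial G(A)$. Put

$$Z_\beta(A)=\int e^{-\beta\Delta(A,\theta)}d\theta,\qquad \Psi_\beta=\beta G+\log Z_\beta .$$

The function $\Psi_\beta$ is the logarithm of a Laplace transform, so it is convex.

Take $A,B$ as in (b) and $\theta_0\in\partial G(A)$. The function $\Delta(\cdot,\theta)$ is affine and nonnegative on the segment. Hence

$$\Delta(A\pm B,\theta)\ge\tfrac12\Delta(A,\theta)\ge\Delta\bigl(A,\tfrac{\theta+\theta_0}2\bigr).$$

Integrating gives $Z_\beta(A\pm B)\le2^pZ_\beta(A)$. The second difference of $\Psi_\beta$ along $B$ is therefore at most $2p\log2$.

Now draw $A$ uniformly from $\Omega$, and draw $\theta$ with density $e^{-\beta\Delta(A,\theta)}/Z_\beta(A)$. As $\beta\to\infty$, $\theta-\nabla G(A)\to0$ in probability. Set $\eta_j=j^{-2}e^{-j^3}$ and make three choices:

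- By Lusin's theorem, choose a compact set $\Gamma_j$ on which the label is continuous, with $\Pr(\nabla G(A)\notin\Gamma_j)\le\eta_j/2$.
- Choose $\epsilon_j>0$ so that points of $\Gamma_j$ within distance $2\epsilon_j$ have labels within $1/j$.
- Choose $\beta_j$ so that the corresponding draw $\theta_j$ satisfies $\Pr(|\theta_j-\nabla G(A)|>\epsilon_j)\le\eta_j/2$.

Take the $\theta_j$ independent given $A$. Define

$$E_j=\{A':\nabla G(A')\in\Gamma_j,\ |\nabla G(A')-\theta_j|\le\epsilon_j\}.$$

Given $\theta_j$, the law $\mu_j$ of $A$ has density proportional to $e^{-W_j}$. Here $W_j$ is $\Psi_{\beta_j}-\beta_j\langle\theta_j,\cdot\rangle$, shifted to have infimum zero on $\Omega$.

Three bad events have summable probabilities:

1. $A\notin E_j$. Its probability is at most $\eta_j$.
2. $W_j(A)>j$. Contracting $\Omega$ by one half toward a near-minimizer gives $\int e^{-W_j/2}\le2^p\int e^{-W_j}$. So the probability is at most $2^pe^{-j/2}$.
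3. Some tube $\mathcal T=\{A'\in\Omega:|x(A')-x(A)|\le t\}$, $t>0$, satisfies $\mu_j(\mathcal T\setminus E_j)>e^{-j^3}\mu_j(\mathcal T)$. Apply (F2) to the images under $x$ of $\mu_j$ and of its restriction to $\Omega\setminus E_j$, then average over $\theta_j$. The probability is at most $c_ne^{j^3}\eta_j=c_nj^{-2}$.

By Borel–Cantelli and Fubini, for almost every value $A_*$ of $A$ there is a sequence $(\theta_j)$ for which only finitely many of these events occur. Fix it and put $U_j=W_j/j^2$. Properties (a)–(c) follow.

For (d), choose $H>0$ with $U_j(A_j)\le H$ and $|g(A_j)|\le H\rho_j$. Let

$$\mathcal T_j=\{A\in\Omega:|x(A)-x_*|\le2\kappa H\rho_j\},\qquad h_j(A)=(1-\tfrac1j)A_j+\tfrac1jA .$$

By (2), $|g|\le2\kappa^2H\rho_j$ on $\mathcal T_j$. For $j\ge2\kappa^2$ we get $|g\circ h_j|\le2H\rho_j$ there, so $h_j(\mathcal T_j)\subseteq\mathcal T_j$. Convexity gives $U_j\circ h_j\le H+U_j/2$. Hence, for Borel $X\subseteq\mathcal T_j$,

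$$\mu_j(h_jX)\ge j^{-p}\int_Xe^{j^2(U_j/2-H)}\,d\mu_j. \tag{3}$$

Applying (3) to $X=\mathcal T_j\cap\{U_j>2H+2\}$ shows that this set has at most half the mass of $\mathcal T_j$ for large $j$. Applying (3) to the remainder $X'=\mathcal T_j\setminus X$ gives

$$\mu_j(h_jX')\ge\tfrac12j^{-p}e^{-Hj^2}\mu_j(\mathcal T_j)>e^{-j^3}\mu_j(\mathcal T_j).$$

The third bad event does not occur, so $h_jX'$ meets $E_j$. Any point of the intersection satisfies the three estimates in (d). ∎

We record two consequences. By (c), and (d) with $\rho_j=1$,

$$\sup\{\operatorname{dist}(A,F_*):U_j(A)\le1\}\to0. \tag{4}$$

By (a), (b) and $U_j\ge0$,

$$U_j\to0\ \text{ uniformly on a neighborhood of }A_*\text{ in }F_*. \tag{5}$$

**Step 4: Choosing the scale.** Suppose that for some $B\in L\cap\ker g_{A_*}$, the matrix $R=R_{A_*}(B)$ has a nonreal eigenvalue on $Y=Y_0/Y_1$. Rescale $B$ so that $F_*\cap\Omega$ contains the ball of radius $4|B|$ around $A_*$ in $A_*+L$.

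Give $Y$ the quotient norm, and write $\bar y$ for the class of $y$. Let $\Pi\ne0$ be the real spectral projection of $R$ on $Y$ associated with its nonreal eigenvalues. Define

$$f_j(\rho)=\rho^{-1}\sup\bigl\{|\Pi\,\overline{g(A)}|:\ U_j(A)\le1,\ |g(A)|\le\rho\bigr\}.$$

Take $j$ large enough that $U_j(A_*)<1$. The function $\rho f_j(\rho)$ is nondecreasing. Contraction toward $A_*$ shows that $f_j$ is nonincreasing. So $f_j$ is continuous. It equals $\|\Pi\|\ge1$ for small $\rho$ and tends to zero as $\rho\to\infty$.

Choose $\rho_j$ with $f_j(\rho_j)=1/2$. Since $g(F_*)\subseteq Y_1$, (4) gives $\rho_j\to0$.

Pass to a subsequence along which the convex sets

$$\mathcal K_j=\{(A,\ g(A)/\rho_j,\ u):A\in\Omega,\ u\ge U_j(A)\}$$

converge in the Kuratowski sense to a closed convex set $\mathcal K$. For $y\in Y_0$, define

$$V(y)=\inf\{u:(A_*,y,u)\in\mathcal K\},\qquad V_\pm(y)=\inf\{u:(A_*\pm B,y,u)\in\mathcal K\}.$$

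These functions are convex and lower semicontinuous, with values in $[0,\infty]$, and $V(0)=0$.

By (5), the points $A_*+\rho_jC$ with $C\in L$ show that $\mathcal K$ contains $\{A_*\}\times Y_1\times\{0\}$. A closed convex set is invariant under translation along any line it contains. So $V$ and $V_\pm$ descend to $Y$.

We claim that

$$V(y)<\infty\ \text{ for some }y\in Y\text{ with }\Pi y\ne0. \tag{6}$$

Near-maximizers in the definition of $f_j(\rho_j)$ yield a point $(a,y,1)\in\mathcal K$ with $|\Pi\bar y|=1/2$. Here $a\in F_*$ by (4), and $g(a)=0$. For small $c>0$, the point $a'=A_*-c(a-A_*)$ satisfies $(a',0,0)\in\mathcal K$ by (5). A convex combination of these two points has first coordinate $A_*$, which proves (6).

**Step 5: Two inequalities.** Convexity of $\mathcal K$ gives

$$2V\bigl(\tfrac{y+y'}2\bigr)\le V_+(y)+V_-(y'). \tag{7}$$

We show that also

$$V_+(y+Ry)+V_-(y-Ry)\le2V(y). \tag{8}$$

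Let $y\in Y_0$ with $V(y)<\infty$. Choose $A_j\to A_*$ with $g(A_j)/\rho_j\to y$ and $\limsup U_j(A_j)\le V(y)$. By (d), we may take $A_j\in E_j$.

By (c), $F(A_j)\to F_*$ with equal dimensions, so their direction spaces $L_j$ converge to $L$. The rank part of the label gives

$$\dim(L_j\cap\ker g_{A_j})\ge\dim(L\cap\ker g_{A_*}).$$

Every limit of the subspaces on the left lies in the subspace on the right, so they converge to it. Choose $B_j\in L_j\cap\ker g_{A_j}$ with $B_j\to B$.

Convergence of support functions shows that $F(A_j)-A_j$ eventually contains the ball of radius $3|B|$ in $L_j$. Thus $A_j\pm2B_j\in F(A_j)$, and (b) applies.

By (2), we may assume that $(x(A_j)-x_*)/\rho_j$ converges to some $\xi$. The function $\Phi(x(A_j),\cdot)$ vanishes at $A_j$ and at $A_j\pm B_j$. Taylor expansion in $x$ therefore gives $y=-\Lambda(A_*)\xi$ and

$$g(A_j\pm B_j)/\rho_j\to-\partial_x\Phi(x_*,A_*\pm B)\,\xi=y\pm Ry .$$

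Passing to a subsequential limit in (b) proves (8).

**Step 6: Excluding rotation.** Work in $Y$, and let $Y'$ be the span of $\{V<\infty\}$. By (7) and (8), $V(y)<\infty$ implies $V((y+Ry)/2)<\infty$. So $R$ preserves $Y'$. By (6), it has an eigenvector $v\in Y'\otimes\mathbb C$ with a nonreal eigenvalue $\lambda$.

Fix $y_0$ in the relative interior of $\{V<\infty\}$. Let $\mathfrak m(t)$ be the average of $V(y_0+\operatorname{Re}(te^{i\varphi}v))$ over $\varphi$. Put

$$y_\pm=y_0+\operatorname{Re}\Bigl(te^{i\varphi}\,\frac{|1\pm\lambda|}{1\pm\lambda}\,v\Bigr),\qquad\gamma=\frac{|1+\lambda|+|1-\lambda|}2>1 .$$

The midpoint of $y_++Ry_+$ and $y_--Ry_-$ is $y_0+\operatorname{Re}(\gamma te^{i\varphi}v)$. Apply (7) to this pair and average over $\varphi$. Both $y_+$ and $y_-$ traverse the same circle uniformly, so (8) gives

$$\mathfrak m(\gamma t)\le\mathfrak m(t).$$

Iterating toward $t=0$ yields $\mathfrak m(t)\le V(y_0)$ for every $t$.

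Consider the nonnegative convex function $z\mapsto V(y_0+\operatorname{Re}(zv))$ on $\mathbb C$. Its value at $z$ is at most its average over the disc of radius $t$ centered at $z$. That average is at most $(1+|z|/t)^2V(y_0)$. Letting $t\to\infty$ bounds the function by $V(y_0)$.

Convexity and $V(0)=0$ now give $V(\epsilon y_0+\operatorname{Re}(zv))\le\epsilon V(y_0)$ for $0<\epsilon<1$. By lower semicontinuity, $V(\operatorname{Re}(zv))=0$ for all $z$.

Choose $y\in Y_0$ whose class is a multiple of $\operatorname{Re}v$, with $|y|=|\bar y|=3/4$. Then $(A_*,y,0)\in\mathcal K$ and $\Pi\bar y=\bar y$. Approximating points in $\mathcal K_j$ give $\liminf f_j(\rho_j)\ge3/4$. This contradicts $f_j(\rho_j)=1/2$ and proves Theorem 5.1. ∎

### B.2 From One Round to Many

Each $G_t^A$ is a finite maximum of affine functions pointwise, in the sense that its supremum is attained and finite. It is therefore convex. Let $C_0(A)$ be the cube of tables. Inductively, let $C_t(A)$ be the relatively open face through $A$ of $G_t^A$ restricted to $C_{t-1}(A)$. Call it a *$t$-cell*, and let $L_t(A)$ be its direction space.

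An affine minorant that touches a convex function at one point of a relatively open face agrees with it on the whole face. Hence the first $t$ results, and with them the next loss, are constant on each $t$-cell. Applying (F1) inside cells and inducting on $t$ gives:

> **(F3)** A measurable set that is null in every $t$-cell is null.

The space $L_t(A)$ is spanned by the zeros of

$$B\mapsto\sum_{u\le t}\bigl[G_u^A(A+B)+G_u^A(A-B)-2G_u^A(A)\bigr].$$

This function is Borel in $A$ and continuous in $B$, so $L_t$ is Borel. The exceptional sets defined from $L_t$ and $G_t$ below are Borel sets or projections of Borel sets, and hence measurable.

**Lemma B.2.** *For almost every table $A$:*

*(i) $L(A)=L_T(A)$, and $S(A)$ contains a neighborhood of $A$ in $A+L(A)$.*

*(ii) If $A\in\mathcal O$, with $\Phi$, $x$ and $\mathcal O$ as in Section 5, then every $B\in L(A)\cap\ker g_A$ makes $R_A(B)$ preserve $g_A(L(A))$ and have real spectrum on $g_A(\mathbf E)/g_A(L(A))$.*

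*Moreover, if the transcript determines $x(A)$ on a measurable set $E\subseteq\mathcal O$, then $L(A)\subseteq\ker g_A$ for almost every $A\in E$.*

*Proof.* (i) We already have $C_T(A)\subseteq S(A)$. By (F1) and (F3), almost every $A$ has the following property for each $t$. If $G_t^A$ is affine on a segment that starts at $A$ and has direction in $L_{t-1}(A)$, then that direction lies in $L_t(A)$.

If $A'\in S(A)$, then each round has a common minimizer at $A$ and $A'$. So every $G_t^A$ is affine on $[A,A']$. Induction gives $A'-A\in L_T(A)$.

(ii) Apply Theorem 5.1 inside each $(t-1)$-cell, and use (F3). For almost every $A$, the matrix $R_A(B)$ preserves the flag

$$g_A(\mathbf E)\supseteq g_A(L_1)\supseteq\dots\supseteq g_A(L_T)$$

and has real spectrum on each successive quotient. It therefore has real spectrum on the total quotient.

For the last claim, note that $x$ is constant on the intersection of $E$ with any $T$-cell. The points of a level set of $x$ at which $Dx$ is nonzero along the cell form a null subset of that cell. Apply (F3). ∎

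### B.3 Proof of Theorem 4.4 and Corollary 4.5

**Step 1: Coordinates.** Let the columns of $Q$ be an orthonormal basis of $\mathbf 1^\perp$, and write $\pi=\mathbf 1/K+Qx$. Equation (1) becomes

$$\Phi(x,A)=Q^\top\bigl(A\pi-\tau\log(\pi/\pi_{\rm ref})\bigr)=0 .$$

With $M=Q^\top BQ$, we have

$$\Lambda=Q^\top AQ-\tau Q^\top\operatorname{diag}(\pi)^{-1}Q,\qquad g_A(B)=Q^\top B\pi,\qquad R_A(B)=M\Lambda^{-1}.$$

Here $w^\top\Lambda w<0$ for all $w\ne0$, so $\Lambda$ is invertible.

As $B$ varies, $B\pi$ ranges over $\pi^\perp$, on which $Q^\top$ is injective. So $g_A$ is onto $\mathbb R^{K-1}$, and $g_A(B)=0$ is equivalent to $B\pi=0$. Since $\pi$ and $\mathbf 1^\perp$ span $\mathbb R^K$, the map $B\mapsto M$ is injective on $\ker g_A$.

**Step 2: The bound.** Take $A$ as in Lemma B.2. Put $L=L(A)$ and $\mathcal W=g_A(L)^\perp$, which has codimension $r$. For $B\in L\cap\ker g_A$, the matrix $R^\top=-\Lambda^{-\top}M$ preserves $\mathcal W$ and has real spectrum there.

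If $R^\top w=\lambda w$ with $w\ne0$ real, then

$$0=-w^\top Mw=\lambda\,w^\top\Lambda w,$$

so $\lambda=0$. Thus $R^\top$ is nilpotent on $\mathcal W$.

If it were nonzero on $\mathcal W$, there would be $v\in\mathcal W$ with $w=R^\top v\ne0$ and $R^\top w=0$. Then $Mw=0$ and

$$w^\top\Lambda^\top w=-w^\top Mv=(Mw)^\top v=0,$$

a contradiction. Hence $M\mathcal W=0$.

Skew-symmetric matrices that annihilate $\mathcal W$ form a space of dimension $\binom r2$. Therefore

$$k=r+\dim(L\cap\ker g_A)\le r+\binom r2=\frac{r(r+1)}2 .$$

**Step 3: Equality.** Fix a subspace $\mathcal V\subseteq\mathbf 1^\perp$ of dimension $q=K-1-r$. The restriction of $A$ to $\mathcal V$ is a linear statistic of dimension $\binom K2-\binom{K-q}2$. It has an unbiased estimator from one uniformly sampled comparison, so least squares recovers it.

For this round, $L=\{B:B\mathcal V=0\}$, which has dimension $\binom{K-q}2=\binom{r+1}2$. The vectors $B\pi$ with $B\in L$ fill $(\mathcal V+\mathbb R\pi)^\perp$, which has dimension $r$. This proves the theorem.

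Under the hypothesis of Corollary 4.5, Lemma B.2 gives $r=0$ almost everywhere on $E$. Hence $k=0$ there. ∎

### B.4 Proof of Theorem 4.7

We first show that a round with at most $D_t$ outputs lowers the cell dimension by at most $D_t$, almost everywhere in each cell.

**Convex case.** At a minimizer $z$, choose subgradients $e_{ij}\in\partial\ell(z;i,j)$ with $\sum P_{ij}e_{ij}=0$. The model $z$ remains optimal at every table satisfying the same $D_t$ affine equations. So $G_t$ is affine on that flat.

**Definable case.** Restrict $G_t$ to the tables in the affine hull of the cell. Its gradient is definable. Wherever it exists, it is a fixed linear image of the vector in Definition 4.6 for some minimizer. The gradient therefore has an image of dimension at most $D_t$. By the fiber dimension formula (van den Dries, 1998, Chapter 4), its fibers have codimension at most $D_t$ outside a set of lower dimension. Almost everywhere, these fibers span the faces.

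By (F3), we conclude that

$$k\ge N-D\quad\text{almost everywhere.} \tag{9}$$

Theorem 4.4 now gives

$$D\ge\binom K2-\binom{K-q}2=(K-1)+\dots+(K-q).$$

Step 3 of Appendix B.3 attains equality.

For an HRC score matrix $(s_{ij})$, the compression $Q^\top(s_{ij})Q$ has rank at most $2d$. The matrices with this property form a variety of dimension

$$N-\binom{K-1-2d}2=(K-1)+\dots+(K-1-2d)\le(2d+1)(K-1).$$

This bounds the outputs of one round and proves statement 1.

Exact recovery on a set of positive measure requires $D\ge N$, by Corollary 4.5 and (9). This proves statement 2 and the necessity in statement 3.

For sufficiency, cover the complete graph on the responses by $\lceil K/2\rceil$ spanning paths. In each round, sample comparisons from one path. A BT model trained by cross-entropy fits every edge of a tree exactly, so these rounds determine $P$. ∎

### B.5 Proof of Theorem 4.8

**Step 1: The lower bound.** Use the coordinates of Appendix B.3 on $\mathbb R^I$, with $\Phi(x,A)=Q^\top A_{II}\pi$. On $\mathcal O_I$, the skew-symmetric matrix $\Lambda=Q^\top A_{II}Q$ is invertible, since $\mathbf 1^\perp$ is complementary to $\ker A_{II}$. As before, $g_A$ is onto $\mathbb R^{2m}$. For $B\in\ker g_A$, the block $B_{II}$ is determined by $M=Q^\top B_{II}Q$.

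By Lemma B.2, at almost every $A\in E$ we have $L(A)\subseteq\ker g_A$, and $M\Lambda^{-1}$ has real spectrum for every $B\in L(A)$.

Apply a congruence that turns $\Lambda$ into

$$J=\begin{pmatrix}0&\mathrm{Id}\\-\mathrm{Id}&0\end{pmatrix}.$$

In these coordinates, consider the matrices

$$M=\begin{pmatrix}M_1&M_2\\M_2&-M_1\end{pmatrix},\qquad M_1^\top=-M_1,\quad M_2^\top=-M_2 .$$

They form a space of dimension $m(m-1)$ and anticommute with $J$. For each nonzero one, $MJ^{-1}$ is nonzero and skew-symmetric, so it has a nonreal eigenvalue.

The image of $L(A)$ meets this space only in zero. Its dimension is therefore at most

$$\binom{2m}2-m(m-1)=m^2 .$$

It follows that

$$N-k\ge\binom{2m+1}2-m^2=\frac{s^2-1}4 .$$

Together with (9), whose proof does not involve $\tau$, this gives statement 1.

**Step 2: The matching loss.** Let

$$Z=\{VJV^\top:V\in\mathbb R^{I\times2m},\ V^\top V=\mathrm{Id}\}.$$

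These are the GPM score matrices with orthonormal embedding columns. The set $Z$ is compact and semialgebraic. It is the orbit $O(2m+1)/(U(m)\times O(1))$, of dimension $m^2+m=(s^2-1)/4$.

For $z\in Z$, put $\ell(z;i,j)=-z_{ij}$ when $i,j\in I$, and zero otherwise. The risk is $-\langle z,A_{II}\rangle$.

On $\mathcal O_I$, take a singular value decomposition $A_{II}=\sum_{a=1}^{2m}\sigma_au_av_a^\top$, with every $\sigma_a>0$. Since $\|z\|_{\rm op}=1$,

$$\langle z,A_{II}\rangle=\sum_a\sigma_a\,u_a^\top zv_a\le\sum_a\sigma_a ,$$

with equality exactly when $zv_a=u_a$ for all $a$. The polar factor $\sum_au_av_a^\top$ is skew-symmetric, belongs to $Z$, and attains equality.

Every minimizer thus has the same range as $A_{II}$ and, by skew-symmetry, the same kernel. That kernel is spanned by the Nash policy. ∎
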